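\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sF}{\mathsf{F}}
\allowdisplaybreaks

\begin{document}

\title{Private Read Update Write (PRUW) Near Minimum Storage: A Harmonic Scheme and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study private read update write (PRUW) with $M$ submodels of length $L\to\infty$ and $N\geq4$ non-colluding databases. Each database stores a fraction $\frac{1+\varepsilon}{N-1}$ of the model, and privacy against each database is perfect. With $\rho=\frac{N}{N-1}$, the best known total communication cost is at least $4\rho(1+1/\varepsilon)$. With the usual single round of reading, we achieve $(1+o(1))/\varepsilon$ when $\varepsilon\to0$, $N\varepsilon\to\infty$ and $M\geq4/\varepsilon^2$. If the user may first download a directory whose size is independent of $L$, we achieve $\rho(2\ln\frac1\varepsilon+9)$ for $0<\varepsilon\leq1$. We also prove lower bounds for zero-error schemes with arbitrary storage codes and any number of rounds. They show that, with two or more reading rounds, the optimal total cost is exactly $2\rho(1+\frac12+\dots+\frac1M)$ at the minimum storage $\varepsilon=0$, and is $2\rho\ln\min\{M,1/\varepsilon\}$ up to an additive $O(\log N)$ for $0<\varepsilon\leq1$.
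\end{abstract}

\section{Introduction}

In federated submodel learning (FSL) \cite{billion}, a user trains only the part of a model that is relevant to its data. Both the choice of this part and the resulting update say something about the data, so both should be hidden from the databases that hold the model. Private read update write (PRUW) asks for this with information-theoretic guarantees \cite{dropout,pruw}. Its efficiency is measured by the total cost, which is the number of symbols downloaded and uploaded per submodel symbol.

The works closest to ours are those of Vithana and Ulukus \cite{source,journal} and Jia and Jafar \cite{dropout}. Suppose that each of $N$ databases can store a fraction $\mu\in[\frac{1}{N-3},1]$ of the model. By combining divided storage with the coded scheme of \cite{dropout}, the main theorem of \cite{source} achieves the lower convex hull of the pairs
\begin{align}\label{old}
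(\mu,C_T)=\left(\frac{r}{NK},\frac{4r}{r-K-1}\right),\qquad 4\leq r\leq N,\quad 1\leq K\leq r-3,\quad r-K\text{ odd}.
\end{align}
The later paper \cite{journal} treats unequal constraints and retains \eqref{old} for equal ones. Throughout, we write
\begin{align}
\mu=\frac{1+\varepsilon}{N-1},\qquad \rho=\frac{N}{N-1}.
\end{align}
Each cost in \eqref{old} equals $4/(1-\frac{1}{N\mu}-\frac1r)$, and is therefore at least
\begin{align}\label{oldcurve}
C_{\mathrm{old}}(\varepsilon)=4\rho\left(1+\frac1\varepsilon\right).
\end{align}
This function is convex, so the whole hull lies on or above it. Unequal reading and writing rates in \cite{dropout} do not go below it either, and we know of no published scheme that does. The lower bounds in \cite{source} concern only the family of schemes considered there. Converses for reading and updating without index privacy appear in \cite{rdcds,rdcds2}, and \cite{rdcds} poses the private case as an open problem.

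In this paper, we hide where the data are stored. Each submodel is cut into pieces, and each user rewrites a shuffled batch of pieces. The $i$th most recently used submodel is kept in equal parts in the last $i$ batches. This placement can be maintained by taking exactly $1/j$ of a submodel's worth of pieces from the batch of age $j$, whichever submodel is requested. It needs no dummy data. A small cache, operated by the scheme of \cite{dropout}, reduces the largest terms of the resulting harmonic sum.

For long submodels, small $\varepsilon$, and large $N\varepsilon$ and $M$, this improves \eqref{oldcurve} by a factor approaching four with the same one-round reading as in \cite{source}. With a second reading round, the dependence on $1/\varepsilon$ becomes logarithmic. We prove that no number of rounds removes the logarithm for large $M$, and that the two-round scheme is exactly optimal at $\varepsilon=0$.

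Several ingredients come from earlier work. We use packed secret sharing \cite{packed}, cross subspace alignment \cite{csa,xstpir} and the move-to-front rule \cite{mtf}. Secret shuffling, position maps, and reading real data in place of dummies are ideas from oblivious RAM (ORAM) and related protocols \cite{GO,SSS,WDDB}. The rates $1/j$ resemble those of harmonic broadcasting \cite{harmonic}. ORAM with vanishing storage overhead is studied in \cite{succinct}, which obtains squared logarithmic bandwidth with short blocks and a small client memory. Our converse shares with the information transfer method \cite{PD,LN,LSY} the idea of using a different request sequence for each time scale. Those bounds count memory probes, and \cite{abraham} allows certain retrieval operations in addition. They do not apply to databases that compute arbitrary functions of their contents. Our entropy bounds allow such computation and use the storage constraint instead.

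\section{Problem Formulation}

There are $M$ submodels $W_1,\dots,W_M\in\mathbb{F}_q^L$, where $q\geq2N$. The initial storage is a random function of the initial model $W^{[0]}$. In session $t=1,2,\dots$, a new user with independent private randomness reads submodel $\theta^{[t]}$ and adds $\Delta^{[t]}$ to it, which defines $W^{[t]}$.

A session has a bounded number of rounds. In each round, the user sends a message to every database and receives an answer, and either may be empty. Messages use prefix-free codes fixed by the scheme. The databases do not communicate with each other. As in \cite{dropout}, the answers and the new storage of a database are functions of its previous storage and the messages it has received in the session.

Let $S_n^{[t]}$ be the storage of database $n$ after session $t$, and let $X_n^{[t]}$ be the messages exchanged with it in that session. Its view is $V_n^{[t]}=(S_n^{[0]},X_n^{[1:t]})$. Omitting the subscript $n$ means taking all databases together.

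\emph{Privacy and security:} For every $n$ and $t$, the distribution of $V_n^{[t]}$ is the same for all values of $(W^{[0]},\theta^{[1:t]},\Delta^{[1:t]})$. This implies the index privacy, update privacy and model security conditions of \cite{source,journal}. Like those formal conditions, it protects against databases. It does not hide past requests from later users, and in our schemes a user learns the order in which the submodels were last used.

\emph{Correctness:} $W_{\theta^{[t]}}^{[t-1]}$ is a function of $\theta^{[t]}$ and $X^{[t]}$, with zero error. Since this holds for all later requests too, it also enforces correct writing.

\emph{Storage:} $H(S_n^{[t]})\leq\mu ML$ in $q$-ary units, for all $n$ and $t$.

The reading cost $C_R$ is the limit superior, as $T\to\infty$, of the expected number of symbols downloaded in the first $T$ sessions, divided by $TL$. The writing cost $C_W$ is defined in the same way from all uploaded symbols, and $C_T=C_R+C_W$. Storage and cost values are \emph{achievable} if they are met up to $o(1)$ by a sequence of schemes with $L\to\infty$ and $N,M$ fixed. This is the regime in which \cite{source,dropout} neglect the queries.

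With \emph{one-round reading}, as in \cite{source}, a session consists of queries, answers that determine the submodel, and one upload. With \emph{two-round reading}, one more exchange precedes the queries.

\section{Main Result}

Let $\cH_M=\sum_{j=1}^M\frac1j$ and $\Lambda=\ln\frac{M}{1+\varepsilon M}$.

\begin{theorem}\label{thm1}
Let $N\geq4$ and $0<\delta\leq\frac12$. Let $K,K_0,y_R,y_W$ be positive integers with $K_0+y_R+y_W=N-1$ and $K_0\leq K\leq N-1$. Put
\begin{align}
\mu_\delta=\frac{1-\delta}{K}+\frac{\delta}{K_0},\qquad
C_\delta=\frac{N}{y_R}+\frac{N}{y_W}+\frac{2N}{K}\left(1+\ln\frac{1}{2\delta}\right).
\end{align}
For every $M$, the following pairs $(\mu,C_T)$ are achievable, with the same cost in every session.
\begin{enumerate}
\item[(i)] With one-round reading, provided that $K_0+y_W\leq K\leq N-3$,
\begin{align}
\left(\mu_\delta+\frac{1}{(N-1)M},\ \ \frac{N}{N-K-2}+C_\delta+2\rho\right).
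\end{align}
\item[(ii)] With two-round reading, $(\mu_\delta,C_\delta)$.
\item[(iii)] With two-round reading, $\left(\frac{1}{N-1},2\rho\cH_M\right)$. This part holds for all $N\geq2$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm2}
Let $N\geq2$. If $(\mu,C_R,C_W)$ is achievable with any number of rounds, then $\varepsilon\geq0$ and
\begin{align}
C_R&\geq\rho(\Lambda-2),\label{lbR}\\
C_W&\geq\rho\max\left\{\Lambda-\ln N-5,\ \frac{\Lambda}{\ln4}-2\right\}.\label{lbW}
\end{align}
If $\varepsilon=0$, then $C_R\geq\rho\cH_M$ and $C_W\geq\rho\cH_M$.
\end{theorem}

Let $C_1^*$ be the optimal total cost with one-round reading, and let $C^*$ be the optimal total cost with any number of rounds.

\begin{corollary}\label{cor}
Let $N\geq4$.
\begin{enumerate}
\item[(i)] If $\frac{5}{N-1}\leq\varepsilon\leq\frac14$ and $M\geq4/\varepsilon^2$, then, with an absolute implied constant,
\begin{align}\label{oneround}
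C_1^*\leq\frac1\varepsilon+4\ln\frac1\varepsilon+O\left(1+\frac{1}{N\varepsilon^2}\right).
\end{align}
\item[(ii)] If $0<\varepsilon\leq1$, then $C^*\leq\rho(2\ln\frac1\varepsilon+9)$ and
\begin{align}\label{sandwich}
\rho\max\{2\Lambda-\ln N-7,\ 1.72\Lambda-4\}\leq C^*\leq\rho(2\Lambda+11).
\end{align}
\item[(iii)] If $\varepsilon=0$, then $C^*=2\rho\cH_M$.
\end{enumerate}
Two-round reading attains the upper bounds in (ii) and (iii).
\end{corollary}

\begin{remark}
The ratio of \eqref{oneround} to $C_{\mathrm{old}}(\varepsilon)$ tends to $\frac14$ as $\varepsilon\to0$ and $N\varepsilon\to\infty$. The two-round cost $\rho(2\ln\frac1\varepsilon+9)$ is below $C_{\mathrm{old}}(\varepsilon)$ for all $N\geq4$ and $0<\varepsilon\leq\frac23$. Two rounds also cover the range $\frac{1}{N-1}\leq\mu<\frac{1}{N-3}$, which \eqref{old} does not reach. We do not determine $C_1^*$, and we claim no improvement for $\varepsilon>1$. Our subpacketization is exponential in $M$.
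\end{remark}

\section{Proposed Storage Mechanism}

This section proves Theorem~\ref{thm1}. Let $P=\mathrm{lcm}(1,\dots,M)$. Cut each submodel into $P$ labeled \emph{pieces} of $\ell=L/P$ symbols, where $N!$ divides $\ell$. Choose distinct $\alpha_1,\dots,\alpha_N,f_1,\dots,f_N\in\mathbb{F}_q$, and extend $f_u$ to all $u\geq1$ with period $N$. For $d<N$, split $\{1,\dots,\ell\}$ into consecutive \emph{$d$-groups} of $d$ indices each. The points $f_u$ within a group are distinct.

Let $d\leq D\leq N-1$. A \emph{$(d,D)$-encoding} of a piece $(w_1,\dots,w_\ell)$ has, for each $d$-group, a polynomial of degree at most $D$ that equals $w_u$ at $f_u$ for all $u$ in the group. Database $n$ holds the values at $\alpha_n$, which take $\ell/d$ symbols. The $N$ databases together determine the piece.

The encoding is \emph{fresh} if its polynomials are drawn independently and uniformly subject to these conditions. The values at any one $\alpha_n$ are then independent and uniform, since the product of $x-f_u$ over a group has degree $d\leq D$ and is nonzero at $\alpha_n$. A \emph{cell} is a place that holds one encoded piece.

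We begin with the alignment step of \cite{csa,xstpir}, in polynomial form.

\begin{lemma}\label{lem:align}
Let $1\leq D\leq N-1$. Suppose that for every $u$, database $n$ knows $G_u(\alpha_n)$, where $\deg G_u\leq D$ and $G_u(f_u)=w_u$. Then the user can obtain $(w_1,\dots,w_\ell)$ by downloading $\frac{N\ell}{N-D}$ symbols.
\end{lemma}

\begin{Proof}
For each $(N-D)$-group $\Gamma$, database $n$ sends the value at $\alpha_n$ of $\sum_{u\in\Gamma}G_u(x)\prod_{v\in\Gamma\setminus\{u\}}(x-f_v)$. This polynomial has degree at most $N-1$, so the user can interpolate it. Its value at $f_u$ is a known nonzero multiple of $w_u$.
\end{Proof}

\subsection{PRUW Scheme for the Cache}\label{sec:cache}

The cache uses the scheme of \cite{dropout}, which we restate. Its cells hold $(K_0,K_0+y_W)$-encodings, which are fresh initially. Let $\bF_u(x)$ be the vector, indexed by cells, of the polynomials that carry index $u$. To access cell $c$, the user gives database $n$ the values at $\alpha_n$ of
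\begin{align}
\bQ_v(x)=\be_c+(x-f_v)\bz_v,\qquad v=1,\dots,N.
\end{align}
Here $\be_c$ is a unit vector and the $\bz_v$ are independent uniform vectors. Subscripts of queries are read modulo $N$, so the query size is independent of $L$. Lemma~\ref{lem:align} with $G_u=\langle\bQ_u,\bF_u\rangle$ and $D=K_0+y_W+1$ retrieves the piece with $N\ell/y_R$ symbols.

To replace the piece, the user uploads a fresh $(y_W,y_W)$-encoding of the new piece minus the old one, which takes $N\ell/y_W$ symbols. Let $U_u$ be the polynomial of this encoding that carries index $u$. To the vector of polynomials of each $K_0$-group $\Gamma$, the databases add
\begin{align}
\sum_{u\in\Gamma}U_u(x)\,\bQ_u(x)\prod_{v\in\Gamma\setminus\{u\}}\frac{x-f_v}{f_u-f_v},
\end{align}
each at its own point $\alpha_n$. The degree is at most $K_0+y_W$, and the value at $f_u$ is $U_u(f_u)\be_c$. Thus the encodings keep their form, cell $c$ holds the new piece, and all other pieces are unchanged.

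\subsection{Harmonic Storage with Two-Round Reading}\label{sec:harmonic}

Fix an integer $B$ with $1\leq B\leq M$, and define the integers
\begin{align}
p_i=\frac{P}{\max\{i,B\}},\qquad i=1,\dots,M.
\end{align}
Then $p_i$ is nonincreasing, while $ip_i$ is nondecreasing and at most $P$. Pieces outside the cache are held, in fresh $(K,K)$-encodings, in $M$ \emph{batches} of ages $1,\dots,M$. The submodels have \emph{ranks} $1,\dots,M$, initially equal to their indices. The following invariant holds between sessions.

\smallskip\noindent
\emph{Invariant: The submodel of rank $i$ has $p_i$ pieces in each batch of age at most $i$. Its other $P-ip_i$ pieces are in the cache.}
\smallskip

Initially, a fixed assignment of labels satisfies the invariant, and each batch is put in an independent uniformly random order. A \emph{directory} lists the ranks and the cell of every piece. It is stored in a fresh $(1,1)$-encoding, and its size is independent of $L$. A session proceeds as follows.

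\begin{enumerate}
\item The user downloads the directory and finds the rank $r$ of its submodel.
\item It selects the following pieces, taking the lowest labels whenever there is a choice:
\begin{itemize}
\item for rank $r$, all $P$ pieces;
\item for each rank $i<r$, $p_i-p_{i+1}$ pieces from each batch of age at most $i$, and $(i+1)p_{i+1}-ip_i$ pieces from the cache, which makes $p_{i+1}$ pieces in all;
\item for each rank $i>r$, the $p_i$ pieces in the batch of age $i$.
\end{itemize}
For each batch, it announces the unordered set of selected cells and downloads them. It reads the selected cache cells as in Section~\ref{sec:cache}.
\item It updates its submodel. It writes the first $P-p_1$ pieces of this submodel into the selected cache cells. It puts all other selected pieces in a uniformly random order and uploads fresh encodings of them as a new batch.
\item The databases delete the announced cells. The old batches age by one, and the new batch gets age $1$. Rank $r$ becomes $1$, and each rank $i<r$ becomes $i+1$. A fresh encoding of the new directory is uploaded together with the new batch.
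\end{enumerate}

\begin{lemma}\label{lem:count}
For every $r$, exactly $p_j$ pieces are selected from the batch of age $j$, and exactly $P-p_1$ from the cache. The invariant is preserved.
\end{lemma}

\begin{Proof}
The requested pieces exist by the invariant and the properties of $p_i$ noted above. If $j>r$, only rank $j$ is selected from the batch of age $j$, which gives $p_j$ pieces. For a batch of age $j\leq r$ and for the cache, the counts are, respectively,
\begin{align}
p_r+\sum_{i=j}^{r-1}(p_i-p_{i+1})=p_j,\qquad
P-rp_r+\sum_{i=1}^{r-1}\big((i+1)p_{i+1}-ip_i\big)=P-p_1.
\end{align}
In particular, the batch of age $M$ is emptied.

After the session, the requested submodel has $p_1$ pieces in the new batch and the rest in the cache. A submodel of old rank $i<r$ has $p_{i+1}$ pieces in the new batch and in each batch of old age $1,\dots,i$. A submodel of rank $i>r$ has $p_i$ pieces in the new batch and in each batch of old age $1,\dots,i-1$. All remaining pieces are in the cache. This is the invariant for the new ranks and ages.
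\end{Proof}

\begin{lemma}\label{lem:priv}
The view of each database has the same distribution for all inputs.
\end{lemma}

\begin{Proof}
Fix the inputs. The indices $\theta^{[t]}$ alone determine which labeled pieces enter each batch and at what age each of them leaves. The orders of the batches are uniform and independent. By Lemma~\ref{lem:count}, the sets announced during the life of a batch therefore form a uniformly random ordered partition of its cells into parts of sizes $p_1,\dots,p_M$. For an initial batch of age $j$, the sizes are $p_j,\dots,p_M$. These partitions are independent, and their distribution does not involve the inputs.

Now condition on the orders as well, which fixes everything that gets encoded. Apart from the announced sets, each symbol that database $n$ holds initially or receives later is either a value of a fresh encoding or a query coordinate. Each has its own independent uniform mask, and the number of symbols is fixed by Lemma~\ref{lem:count}. Hence they are jointly uniform and independent of the announced sets. The rest of the view is a function of these symbols and sets.
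\end{Proof}

It remains to count. The cache holds $\sum_i(P-ip_i)=P(B-1)/2$ pieces, which is a fraction $\frac{B-1}{2M}$ of the model. Each session downloads and uploads $\sum_jp_j=P(1+\cH_M-\cH_B)$ batch cells. The directory, announced sets and queries have sizes independent of $L$. Up to $o(1)$, we therefore have
\begin{align}
\mu&=\left(1-\frac{B-1}{2M}\right)\frac1K+\frac{B-1}{2M}\cdot\frac{1}{K_0},\\
C_T&=\left(1-\frac1B\right)\left(\frac{N}{y_R}+\frac{N}{y_W}\right)+\frac{2N}{K}(1+\cH_M-\cH_B).
\end{align}
For $B=\lceil2\delta M\rceil$, we have $\frac{B-1}{2M}<\delta$ and $\cH_M-\cH_B\leq\ln\frac MB\leq\ln\frac{1}{2\delta}$. Since $K_0\leq K$, this proves Theorem~\ref{thm1}(ii). For $B=1$ there is no cache, so $N\geq2$ suffices, and $K=N-1$ proves Theorem~\ref{thm1}(iii).

\subsection{One-Round Reading}

With one round, a user cannot see the directory before sending its queries. We let it read through secret-shared pointers and leave its update for the next user to complete.

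Call the two-round scheme the \emph{reference system}, and give it an extra session $0$ with $\theta^{[0]}=1$ and $\Delta^{[0]}=0$. Number its $MP$ cells by listing the cache and then the batches by age. When user $t$ arrives, the databases hold:
\begin{enumerate}
\item[(a)] the cells of the reference system just before its session $t-1$;
\item[(b)] the announced sets and cache queries of that session;
\item[(c)] a fresh $(1,1)$-encoding of $\theta^{[t-1]}$ and of the directory of (a), and a fresh $(N-1,N-1)$-encoding of $\Delta^{[t-1]}$;
\item[(d)] their values of the pointers $\bR_{m,j,v}(x)=\be_{c(m,j)}+(x-f_v)\bz_{m,j,v}$, for $m\leq M$, $j\leq P$ and $v\leq N$.
\end{enumerate}
Here $c(m,j)$ is the cell of piece $j$ of submodel $m$ in (a), and the $\bz_{m,j,v}$ are independent uniform vectors. For $t=1$, all of this is part of the initial storage.

User $t$ sends the values at $\alpha_n$ of $\mathbf{q}_v(x)=\be_{\theta^{[t]}}+(x-f_v)\bz'_v$ for $v\leq N$, with independent uniform $\bz'_v\in\mathbb{F}_q^M$. Let $\bF_u$ now range over all $MP$ cells. Its degree is at most $K$, because $K_0+y_W\leq K$. Hence, for each $j$, the polynomial
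\begin{align}
G_u(x)=\sum_{m=1}^M[\mathbf{q}_u(x)]_m\,\langle\bR_{m,j,u}(x),\bF_u(x)\rangle
\end{align}
has degree at most $K+2$. Its value at $f_u$ is symbol $u$ of piece $j$ of submodel $\theta^{[t]}$, as stored in (a). By Lemma~\ref{lem:align}, the user obtains this version of the submodel at cost $\frac{N}{N-K-2}$. In the same answer, the databases send (c) and their replies to (b). The user adds $\Delta^{[t-1]}$ if $\theta^{[t]}=\theta^{[t-1]}$, and then has the current submodel.

Decoding in Lemma~\ref{lem:align} does not use the query masks. Thus user $t$ can decode the replies to (b) and carry out the writing steps of reference session $t-1$, for which the databases use the queries kept in (b). It then knows the new directory. In the same upload, it supplies (b), (c) and (d) for user $t+1$, and these replace the old ones.

Each database sees the announced sets of the reference system, together with a fixed number of independently masked symbols. The proof of Lemma~\ref{lem:priv} therefore applies. The stored update takes $\frac{L}{N-1}$ symbols per database and costs $\rho$ in each direction. The pointers and queries have sizes independent of $L$. This proves Theorem~\ref{thm1}(i).

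\subsection{Choice of Parameters}

We now derive Corollary~\ref{cor} from the two theorems. Put $N'=N-1$ and $K_0=\lfloor N'/3\rfloor\geq N'/5$. Split $N'-K_0$ as evenly as possible into $y_W\leq y_R$.

For (i), take $K=\lceil(1+\varepsilon^2)/\mu\rceil$ and $\delta=\varepsilon^2/20$. The storage is at most $\frac{\mu}{1+\varepsilon^2}+\frac{\varepsilon^2}{4N'}+\frac{\varepsilon^2}{4N'}\leq\mu$. The conditions on $K$ hold because $K\geq\frac45N'\geq K_0+y_W$ and
\begin{align}
N-K-2\geq N'\varepsilon\left(\frac{1-\varepsilon}{1+\varepsilon}-\frac{2}{N'\varepsilon}\right)\geq\frac{N'\varepsilon}{5}\geq1.
\end{align}
This also gives $\frac{N}{N-K-2}\leq\frac1\varepsilon\left(1+O(\varepsilon+\frac{1}{N\varepsilon})\right)$. Since $2N/K\leq2+O(\varepsilon)$, we have $C_\delta\leq4\ln\frac1\varepsilon+O(1)$, and \eqref{oneround} follows.

For (ii), take $K=N'$ and $\delta=\frac{\varepsilon K_0}{N'-K_0}\leq\frac12$. Then $\mu_\delta=\mu$ and
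\begin{align}
\frac{C_\delta}{\rho}=2\ln\frac1\varepsilon+2+\left[\frac{N'}{y_R}+\frac{N'}{y_W}+2\ln\frac{N'-K_0}{2K_0}\right].
\end{align}
For $N'\equiv0,1,2\pmod3$, the bracket is at most $6$, $6+\frac{1}{K_0}$ and $6-\frac{2}{K_0+1}+\frac{2}{K_0}$, respectively. Each is at most $7$, which gives the first bound. Combining it with Theorem~\ref{thm1}(iii), $\cH_M\leq1+\ln M$ and $\ln\min\{M,1/\varepsilon\}\leq\Lambda+\ln2$ gives the upper bound in \eqref{sandwich}. The lower bound is the sum of \eqref{lbR} and \eqref{lbW}. Part (iii) is immediate.

\section{Lower Bounds on the Costs of Arbitrary Schemes}

This section proves Theorem~\ref{thm2}. Fix a scheme and a horizon $T$. Measure entropies in units of $L$ symbols, and put $E=\varepsilon M$, so that $(N-1)\mu M=M+E$ and $\Lambda=\ln\frac{M}{1+E}$.

We bound the average traffic of databases $2,\dots,N$, up to terms that vanish as $T\to\infty$. The same bound holds whichever database is left out, and summing over the $N$ choices yields the factor $\rho$. The final bounds are continuous in $E$, so they pass to the limit $L\to\infty$.

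In an \emph{experiment}, the indices are fixed, $W^{[0]}$ is uniform, and each update is either zero or independent and uniform. By privacy, a quantity determined by the distribution of one view $V_n^{[T]}$ has the same value in all experiments. We call such quantities, and their sums, \emph{local}.

\begin{lemma}\label{lem:basic}
We have $E\geq0$. In every experiment, for all $n$ and $t\leq T$,
\begin{align}
H(S^{[t]}|V_n^{[T]})\geq M,\qquad H(S^{[t]}|S_n^{[t]},W^{[t]})\leq E,\qquad I(S^{[t]};V_n^{[T]}|S_n^{[t]})\leq E.
\end{align}
\end{lemma}

\begin{Proof}
The next user could read any submodel without error, so $S^{[t]}$ determines $W^{[t]}$. The latter is uniform and independent of $V_n^{[T]}$. Thus $M\leq H(S^{[t]}|V_n^{[T]})\leq H(S^{[t]}|S_n^{[t]})\leq M+E$, where the last step uses the storage constraints of the other databases. Together with $H(W^{[t]}|S_n^{[t]})=M$, this gives all the claims.
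\end{Proof}

We will twice use the following estimate. It holds for integers $\kappa\geq0$ and follows from $\cH_m\geq\ln m+\frac12$:
\begin{align}\label{sum}
\sum_{i=1}^{\kappa}\frac{2(i-1)}{i(i+1)}=2\cH_{\kappa+1}+\frac{2}{\kappa+1}-4\geq2\cH_{\kappa+2}-4\geq2\ln(\kappa+2)-3.
\end{align}

\subsection{Reading Cost}

Order all messages by time, breaking ties by database index. For $t\geq i\geq1$, define the local quantity
\begin{align}
h_t(i)=\sum_{n=2}^N\sum_{A}H\big(A\,\big|\,\text{messages of }X_n^{[t-i+1:t]}\text{ that precede }A\big),
\end{align}
where $A$ runs over the answers of database $n$ in session $t$. It is nonincreasing in $i$, and $h_t(1)$ is at most the normalized download from databases $2,\dots,N$ in session $t$. Put $h(s,j)=\sum_{i=1}^jh_{s+i}(i)$.

The next lemma says that this local quantity measures, to within $E$, what the users jointly learn about the storage.

\begin{lemma}\label{lem:local}
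In every experiment, $\ h(s,j)-E\leq I(S^{[s]};X^{[s+1:s+j]}|V_1^{[s]})\leq h(s,j)\leq M+E$.
\end{lemma}

\begin{Proof}
Write $X=X^{[s+1:s+j]}$ and $X_n=X_n^{[s+1:s+j]}$. The randomness and updates of these $j$ users are independent of $V^{[s]}$. They remain independent of it given any prefix of $X$, because a value of the prefix is the conjunction of a condition on them and a condition on $S^{[s]}$. Hence the users' messages contribute zero when the mutual information is expanded by the chain rule.

Each answer is a function of $S^{[s]}$ and the earlier messages, so it contributes its entropy given $V_1^{[s]}$ and the earlier messages of $X$. This is zero for database $1$. For any other database, it is at most the corresponding term of $h(s,j)$. This proves the middle inequality.

The chain rule for a single database gives $h(s,j)\leq\sum_{n\geq2}I(S_n^{[s]};X_n)$, which is at most $M+E$. It follows that
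\begin{align}
H(S^{[s]}|X,V_1^{[s]})\leq\sum_{n=2}^NH(S_n^{[s]}|X_n)\leq M+E-h(s,j).
\end{align}
Since $H(S^{[s]}|V_1^{[s]})\geq M$ by Lemma~\ref{lem:basic}, the first inequality follows.
\end{Proof}

For $j\leq M$, let $\phi(j)=\frac{1}{jT}\sum_{i=1}^j\sum_{t=M}^Th_t(i)$. This is local and nonincreasing in $j$. Moreover, $\phi(1)$ is at most the average download from databases $2,\dots,N$.

\begin{lemma}\label{lem:drop}
For $1\leq a\leq b\leq M$, up to $O(1/T)$,
\begin{align}
\phi(a)\geq1,\qquad\phi(a)-\phi(b)\geq\frac{b-a-E}{b}.
\end{align}
\end{lemma}

\begin{Proof}
Let the users request $1,\dots,a$ cyclically, with zero updates, and put $Y=W_{1:a}^{[0]}$. Define
\begin{align}
g_t(i)=\sum_AH\big(A\,\big|\,Y,\ V_1^{[t-i]},\ \text{messages of }X^{[t-i+1:t]}\text{ that precede }A\big),
\end{align}
where $A$ runs over all answers in session $t$. Then $0\leq g_t(i)\leq h_t(i)$. Also, $g_t(i)$ is nonincreasing in $i$, because $V_1^{[t-i-1]}$ and $X^{[t-i]}$ determine $V_1^{[t-i]}$. Hence the function $\psi$, defined from $g$ in the way that $\phi$ is defined from $h$, is nonnegative and nonincreasing.

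The chain rule argument in Lemma~\ref{lem:local} gives $\sum_{i=1}^jg_{s+i}(i)=I(S^{[s]};X^{[s+1:s+j]}|Y,V_1^{[s]})$. If $j\geq a$, then each of $S^{[s]}$ and $X^{[s+1:s+j]}$ determines $Y$. Since $H(Y|V_1^{[s]})=a$,
\begin{align}
I(S^{[s]};X^{[s+1:s+j]}|V_1^{[s]})=a+\sum_{i=1}^jg_{s+i}(i).
\end{align}
Apply Lemma~\ref{lem:local} and average over $s$. All terms are at most $M+E$, so the boundary effects are $O(1/T)$. We obtain $a\phi(a)\geq a+a\psi(a)$ and $b\phi(b)\leq a+E+b\psi(b)$. The claims follow from $\psi(a)\geq\psi(b)\geq0$.
\end{Proof}

Summing Lemma~\ref{lem:drop} over $b=a+1=2,\dots,M$ and using $\phi(M)\geq1$ gives $\phi(1)\geq(1-E)\cH_M$. This proves $C_R\geq\rho\cH_M$ at $\varepsilon=0$.

For \eqref{lbR}, let $\nu=\lfloor E\rfloor+1$. We may assume $\nu\leq M$, since otherwise $\Lambda<0$. Put $a_i=\nu i(i+1)/2$, and let $\kappa$ be the largest index with $a_\kappa\leq M$. Then $(\kappa+2)^2>2M/\nu$ and $a_i-a_{i-1}-E\geq(i-1)\nu$. By Lemma~\ref{lem:drop} and \eqref{sum},
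\begin{align}
\phi(1)\geq\phi(a_1)\geq1+\sum_{i=2}^\kappa\frac{2(i-1)}{i(i+1)}\geq\ln\frac{2M}{\nu}-2\geq\Lambda-2.
\end{align}

\subsection{Writing Cost}

For $a\leq M$ and $a\leq t\leq T-a$, consider the following \emph{overwriting experiment}. For each $m=1,\dots,a$, sessions $t-a+m$ and $t+m$ add independent uniform updates to submodel $m$. All other sessions add zero to submodel $1$. The next lemma shows that the databases must erase almost all information about an overwritten value.

\begin{lemma}\label{lem:erase}
Let $0\leq i<j\leq a$, $s=t-a+i$ and $s'=t+j$. In the overwriting experiment,
\begin{align}
I\big(W_{i+1:j}^{[t]};\,S_1^{[t]},V^{[s]},S^{[s':T]}\big)\leq2E.
\end{align}
\end{lemma}

\begin{Proof}
Write $Y=W_{i+1:j}^{[t]}$. Later sessions depend on the past only through the storage, so $(V^{[s]},S^{[s':T]})$ is independent of $S^{[t]}$ given $(S^{[s]},S^{[s']})$. As $Y$ and $S_1^{[t]}$ are functions of $S^{[t]}$, the left side equals $I(Y;S_1^{[t]},S^{[s]},S^{[s']})$. This is at most
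\begin{align}
I(Y;V_1^{[T]},W^{[s]},W^{[s']})+H(S^{[s]}|S_1^{[s]},W^{[s]})+H(S^{[s']}|S_1^{[s']},W^{[s']}).
\end{align}
The value $Y$ is written after time $s$ and overwritten by time $s'$, so it is independent of $(W^{[s]},W^{[s']})$. The view $V_1^{[T]}$ is independent of all inputs. Hence the first term is zero. Each of the other two is at most $E$ by Lemma~\ref{lem:basic}.
\end{Proof}

We now classify uploaded information by how long it is kept. For $1\leq s\leq r\leq T$, define the local quantities
\begin{align}
c(s,r)=\sum_{n=2}^NI\big(X_n^{[s]};S_n^{[r]}\,\big|\,V_n^{[s-1]},S_n^{[r+1:T]}\big),\qquad
c_i=\frac1T\sum_{r-s+1=i}c(s,r),\qquad \sigma(j)=\sum_{i\leq j}ic_i.
\end{align}
By the chain rule, $\sum_rc(s,r)\leq\sum_{n\geq2}H(X_n^{[s]}|V_n^{[s-1]})$. This is at most the upload to databases $2,\dots,N$ in session $s$, because the earlier view and the uploads determine the answers. Their average upload $\bar U$ therefore satisfies
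\begin{align}\label{abel}
\bar U\geq\sum_{i\geq1}c_i=\sum_{j\geq1}\frac{\sigma(j)}{j(j+1)}.
\end{align}

\begin{lemma}\label{lem:life}
If $k,d$ are positive integers and $a=kd\leq M$, then $\sigma(a+d-1)\geq a-4NkE-O(1/T)$.
\end{lemma}

\begin{Proof}
Fix $t$ with $a\leq t\leq T-a$ and use the overwriting experiment. Split $W_{1:a}^{[t]}$ into consecutive blocks $Y_1,\dots,Y_k$ of $d$ submodels each, and let $Z=(S_1^{[t]},W_{a+1:M}^{[t]})$. Fix $n\geq2$. For $l=0,\dots,k$, put
\begin{align}
\sP_l=V_n^{[t-a+ld]},\qquad\sF_l=S_n^{[t+ld:T]},\qquad J_l=I(Y_{1:l};\sP_l,\sF_l|Z).
\end{align}
Thus $J_0=0$, $\sP_l$ contains $\sP_{l-1}$, and $\sF_{l-1}$ contains $\sF_l$. By the chain rule,
\begin{align}
J_l=I(Y_{1:l-1};\sP_{l-1},\sF_l|Z)+I(Y_l;\sP_{l-1},\sF_l|Y_{1:l-1},Z)+I(Y_{1:l};\sP_l|\sP_{l-1},\sF_l,Z).
\end{align}
The first term is at most $J_{l-1}$. The second is at most $2E$, by Lemma~\ref{lem:erase} with $i=(l-1)d$ and $j=ld$, because the variable $V^{[s]}$ there determines $Y_{1:l-1}$ and $W_{a+1:M}^{[t]}$. Since $S^{[t]}$ determines $(Y_{1:l},Z)$, the third term is at most
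\begin{align}
I(S^{[t]};\sP_l|\sP_{l-1},\sF_l)\leq\beta_{n,l}+I(S^{[t]};V_n^{[T]}|S_n^{[t]})\leq\beta_{n,l}+E,
\end{align}
where $\beta_{n,l}=I(S_n^{[t]};\sP_l|\sP_{l-1},\sF_l)$. Hence $J_k\leq\sum_l\beta_{n,l}+3kE$.

On the other hand, $\sP_k$ determines $S_n^{[t]}$, and $(Y_{1:k},Z)$ consists of $W^{[t]}$ and $S_1^{[t]}$. Lemma~\ref{lem:basic} then gives $J_k\geq I(Y_{1:k};S_n^{[t]}|Z)\geq H(S_n^{[t]}|Z)-E$. Moreover, $\sum_{n\geq2}H(S_n^{[t]}|Z)\geq H(S^{[t]}|Z)\geq H(Y_{1:k}|Z)=a$. Summing over $n$ yields
\begin{align}\label{beta}
\sum_{n=2}^N\sum_{l=1}^k\beta_{n,l}\geq a-(N-1)(3k+1)E\geq a-4NkE.
\end{align}

Next, enlarge $S_n^{[t]}$ to $S_n^{[t:t+ld-1]}$ in $\beta_{n,l}$ and apply the chain rule to both arguments. This gives
\begin{align}
\sum_{n=2}^N\beta_{n,l}\leq\sum_{s=t-a+(l-1)d+1}^{t-a+ld}\ \sum_{r=t}^{t+ld-1}c(s,r).
\end{align}
Every pair here has $s\leq t\leq r$ and $r-s+1\leq a+d-1$, and different $l$ use different $s$. By \eqref{beta}, the sum of $c(s,r)$ over all pairs with these two properties is at least $a-4NkE$. This inequality involves only local quantities, so it holds for all the values of $t$ at once. Sum it over $t$. Each pair is counted at most $r-s+1$ times, and the lemma follows.
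\end{Proof}

Taking $d=1$ and using that $\sigma$ is nondecreasing gives $\sigma(j)\geq(1-4NE)\min\{j,M\}$. By \eqref{abel}, $\bar U\geq(1-4NE)\cH_M$. This proves $C_W\geq\rho\cH_M$ at $\varepsilon=0$.

For general $E$, let $\nu=\lfloor4NE\rfloor+1\leq4N(1+E)$ and $\kappa=\lfloor\sqrt{M/\nu}\rfloor$. For $k\leq\kappa$, Lemma~\ref{lem:life} with $d=k\nu$ shows that $\sigma(j)\geq k(k-1)\nu$ whenever $j\geq k(k+1)\nu$. This lower bound rises by $2(k-1)\nu$ at the $k$th threshold. By \eqref{abel} and \eqref{sum},
\begin{align}
\bar U\geq\sum_{k=1}^\kappa\frac{2(k-1)\nu}{k(k+1)\nu}\geq\ln\frac M\nu-3\geq\Lambda-\ln N-5,
\end{align}
which is the first bound in \eqref{lbW}.

For the second bound, apply Lemma~\ref{lem:erase} with $i=0$ and $j=a$ to get
\begin{align}\label{dyadic}
\sum_{n=2}^NH\big(S_n^{[t]}\big|V_n^{[t-a]},S_n^{[t+a:T]}\big)\geq H\big(S^{[t]}\big|S_1^{[t]},V^{[t-a]},S^{[t+a:T]}\big)\geq a-2E.
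\end{align}
The left side is local. We also have $T\bar U\geq\sum_{n\geq2}H(S_n^{[1:T]}|S_n^{[0]})$. Expand these entropies by the chain rule, listing the times in decreasing order of the largest power of two that divides them. If $t$ is an odd multiple of $a=2^i$, then all times listed before it lie outside $(t-a,t+a)$. Thus \eqref{dyadic} bounds its term from below when $a\leq M$ and $t\leq T-a$. Such times have density $\frac{1}{2a}$, so
\begin{align}
\bar U\geq\frac12\sum_{i:\ \max\{1,2E\}\leq2^i\leq M}\left(1-\frac{2E}{2^i}\right)\geq\frac12\left(\log_2\frac{M}{1+E}-4\right)=\frac{\Lambda}{\ln4}-2.
\end{align}
Here the sum has at least $\log_2\frac{M}{1+E}-2$ terms, and the subtracted geometric series is at most $2$. This completes the proof of Theorem~\ref{thm2}.

\section{Specific Examples}

To see the placement, let $M=3$ and $B=1$, so that $P=6$ and $(p_1,p_2,p_3)=(6,3,2)$. Call the submodels of ranks $1,2,3$ by the names $a,b,c$, and write $3b$ for three pieces of $b$. The table shows the stored pieces and the selection made for each request.

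\begin{center}
\begin{tabular}{l|c|c|c|c}
 & age 1 & age 2 & age 3 & new batch\\\hline
stored & $6a,3b,2c$ & $3b,2c$ & $2c$ & \\\hline
request $a$ & $6a$ & $3b$ & $2c$ & $6a,3b,2c$\\
request $b$ & $3a,3b$ & $3b$ & $2c$ & $6b,3a,2c$\\
request $c$ & $3a,1b,2c$ & $1b,2c$ & $2c$ & $6c,3a,2b$
\end{tabular}
\end{center}

In every case, a database sees random sets of $6$, $3$ and $2$ cells being read and $11$ cells being written. With $K=N-1$, the two-round cost is $\frac{11}{3}\rho$ at $\mu=\frac{1}{N-1}$, which is optimal by Theorem~\ref{thm2}.

Next, let $N=10$ and $\mu=\frac17$, where \eqref{old} gives a total cost of $20$. Take $K=9$, $K_0=y_R=y_W=3$ and $\delta=\frac17$ in Theorem~\ref{thm1}(ii). For every $M$, two-round reading then achieves $\frac{20}{3}+\frac{20}{9}(1+\ln3.5)<11.7$.

Finally, let $N=100$ and $\mu=\frac{1}{91}$, where \eqref{old} gives $50$. Take $K=92$, $K_0=y_R=y_W=33$ and $\delta=0.006$ in Theorem~\ref{thm1}(i). The storage constraint is met for $M\geq4000$, and one-round reading achieves a total cost below $36.6$.

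\end{document}
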